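\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\NN}{\mathbb N}
\newcommand{\Sp}{\mathbb S}
\newcommand{\UU}{\mathbb U}
\newcommand{\DD}{\mathbb D}
\newcommand{\Risk}{\mathcal R_{n,m}}
\newcommand{\Chat}{\widehat C}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
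\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Can symmetry replace smoothness?]{Can symmetry replace smoothness? Minimax rates and phase transitions for sparse functional data on homogeneous manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62G05; secondary 62R10, 62C20, 43A85}
\keywords{sparse functional data, invariant covariance, homogeneous space, minimax rate, phase transition, representation growth}

\begin{abstract}
Each of $n$ independent copies of a random field on a closed $d$-dimensional manifold is measured with noise at $m\ge2$ random points. The covariance is H\"older of order $\beta>0$ and invariant under a compact Lie group. For every transitive action we show that the minimax integrated squared error is $n^{-1}+(nm^2)^{-1/(1+\theta)}$, where $\theta$ is given by a finite formula describing the growth of the irreducible representations. The bounds match up to constants, except at finitely many $\beta$, where they match up to logarithms. On an irreducible symmetric space of compact type and rank $r$ we find $\theta=r/(2\beta+d)$. Symmetry thus reduces the dimension from $2d$ to $r$, and is in addition worth $d/2$ derivatives.

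Smoothness can even be dropped. An isotropic covariance on the two-sphere is estimable at the optimal rate $n^{-1}+(nm^2)^{-2/3}$ from a bound on the variance alone. Uniformly consistent estimation without smoothness is possible if and only if the action is transitive and the fundamental group of the manifold is finite. No group brings the sparse--dense threshold below $n^{1/(4\beta+2d)}$, and spheres attain this floor. The estimator is least squares under positivity and trace constraints. It requires neither Gaussianity nor knowledge of the design density, and sample splitting adapts it to $\beta$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

When $n$ random functions are each measured at $m$ random points, the error in estimating their covariance has two parts. One is the error $n^{-1}$ that would remain if the functions were seen in full. The other is a nonparametric term, and the value $m^*$ at which it falls below $n^{-1}$ separates sparse from dense designs. For local smoothing of a covariance of regularity $\beta$ on an interval, this term is $(nm^2)^{-2\beta/(2\beta+2)}$ and $m^*\asymp n^{1/(2\beta)}$; see \cite{ZhangWang} for $\beta=2$.

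Nemb\'e \cite{Nembe} asked how far a symmetry of the domain can lower the threshold. On the circle, the group-averaged smoother of that paper brings it down to $n^{1/(4\beta)}$, while the lower bound proved there is $n^{1/(4\beta+2)}$. The paper also leaves open what happens on other manifolds, what survives with two observations per subject, and how the gain relates to the reduction of dimension known in invariant regression \cite{TJ}.

Reduction of dimension suggests an answer. If $G$ acts on a $d$-dimensional manifold $E$, an invariant covariance is a function on the orbit space $(E\times E)/G$. If that space has dimension $r$, one expects the nonparametric term $(nm^2)^{-2\beta/(2\beta+r)}$. This would be the same on all spheres, and it would not tend to zero when $\beta=0$. We show that it is not the minimax term for any transitive action with $\beta>0$, and we determine the correct one.

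\subsubsection*{Three results.}
First, for every transitive action, every $\beta>0$ and all $n,m\ge2$, the minimax risk and the threshold are
\begin{equation}\label{eq:intro}
\Risk(\beta)\asymp\frac1n+(nm^2)^{-1/(1+\theta)},\qquad m^*\asymp n^{\theta/2},
\qquad \theta=\max_S\frac{r_S}{2\beta+d_S}
\end{equation}
(Theorem~\ref{thm:main}). The maximum is over a finite list of pairs of integers $(d_S,r_S)$ attached to the action. A logarithmic factor may appear at the finitely many $\beta$ for which two pairs tie. The pair $(d,r)$ is always on the list. It gives the maximum for large $\beta$ on every homogeneous manifold, and for all $\beta$ on irreducible symmetric spaces of compact type. In those cases
\begin{equation}\label{eq:generic}
\Risk(\beta)\asymp\frac1n+(nm^2)^{-\frac{2\beta+d}{2\beta+d+r}},
\qquad m^*\asymp n^{r/(4\beta+2d)}.
\end{equation}
This is the rate for a function of $r$ variables with $\beta+d/2$ derivatives. On spheres $r=1$, so the exponent improves as the dimension grows.

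Second, smoothness can be dispensed with. Let $\beta=0$, so that the class consists of all continuous invariant covariances with a given bound on the variance. If the action is transitive and $\pi_1(E)$ is finite, then \eqref{eq:intro} still holds. In every other case the risk is bounded away from zero, whatever $n$ and $m$ (Theorem~\ref{thm:dichotomy}). On $\Sp^2$, isotropy alone gives the term $(nm^2)^{-2/3}$ and the threshold $n^{1/4}$, for which local smoothing on an interval needs two derivatives. The phenomenon cannot be seen on the circle, whose fundamental group is infinite.

Third, no compact Lie group acting on a $d$-manifold gives a threshold below
\[
m_\star=n^{1/(4\beta+2d)},
\]
and the floor is attained by the transitive actions with $r=1$ (Corollary~\ref{cor:floor}). For $d=1$ it coincides with the lower bound of \cite[Theorem~6.4]{Nembe}. The value $n^{1/(4\beta)}$ is therefore not a limit of the estimation problem.

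\subsubsection*{Symmetry versus smoothness.}
The additional gain comes from combining invariance with positivity. For a covariance, H\"older regularity bounds the \emph{trace} of the part at frequencies above $K$ by $K^{-\beta}$. Without symmetry that trace may be concentrated on very few eigenvalues. With symmetry, each eigenvalue is repeated as often as the dimension of an irreducible representation. If the trace is spread over all $K^d$ available directions, the Hilbert--Schmidt norm is only $K^{-\beta-d/2}$, which explains \eqref{eq:generic} heuristically. The other pairs in \eqref{eq:intro} describe exceptional families of representations, with $K^{d_S}$ directions and $K^{r_S}$ parameters, which can be harder to estimate than the generic family.

\subsubsection*{Related work.}
Smoothing of pooled products is the method of \cite{YMW}, and its phase transitions are studied in \cite{CaiYuan,ZhangWang}. Yan and Yao \cite{YanYao} obtain the two-dimensional minimax rate over classes defined by $L^2$ approximation, which do not impose the trace bound above. For sparse data on spheres and two-point homogeneous spaces, \cite{CFSP,Caponera} give upper bounds for anisotropic covariances, assuming paths of Sobolev order above $d/2$. Estimation of an isotropic spectrum from one partially observed realisation, a different experiment, is treated in \cite{Sphere}. The closest work is \cite{Nembe}, whose uniform lower bound perturbs non-negative Fourier coefficients. Theorem~\ref{thm:lower} is a non-commutative counterpart of that construction.

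Several ingredients have precedents. Fitting non-negative spectral mixtures by least squares is classical in geostatistics \cite{ShapiroBotha}. Our thresholding argument follows the analysis of $\ell_1$ balls in \cite{DJ}, and trace-norm methods for covariance functions appear in \cite{KLT,WongZhang}. Bounding an eigenvalue through its multiplicity is the device of \cite{SarnakXue,Gowers}. Isotropic positive definite functions are known to be automatically differentiable in high dimension, away from the endpoints \cite{Schoenberg,Ziegel}. The exponent $\theta$ is related to the Witten zeta function, whose abscissa of convergence was found by Larsen and Lubotzky \cite{LL}, and to the complexity and rank of a homogeneous space \cite{Panyushev}. The random matrix input is the universality theorem of Brailovskaya and van Handel \cite{BvH}.

\subsubsection*{Organisation and scope.}
The model is set up in Section~\ref{sec:framework} and the exponent is computed in Section~\ref{sec:growth}. Sections~\ref{sec:fluct} and~\ref{sec:rates} prove the upper bound, and Section~\ref{sec:lower} the lower bounds. They are combined in Section~\ref{sec:floor}, and Section~\ref{sec:selection} treats unknown smoothness. For non-transitive actions we prove only a lower bound, which is all that the second and third results need.

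\section{Framework}\label{sec:framework}

\subsection{Sparse model}
Let $E$ be a connected compact smooth manifold without boundary, of dimension $d\ge1$, on which a compact Lie group $G$ acts smoothly. Fix an invariant Riemannian metric, with normalised volume $\mu$. We write $\norm\cdot$ for the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$, and identify kernels with their integral operators. The data are the locations $T_{ij}$ and the values
\[
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,
\]
where $n,m\ge2$. The number of within-subject pairs is of order $P:=nm^2$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=2.8em]
\item The $X_i$, the $T_{ij}$ and the $\varepsilon_{ij}$ form three independent i.i.d.\ families. The field is centred and jointly measurable, with continuous covariance $C$. The errors are centred.
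\item The $T_{ij}$ have a density $f$ with respect to $\mu$, and $0<a\le f\le b$.
\item $\norm{X_i(t)}_{L^p}+\norm{\varepsilon_{ij}}_{L^p}\le B\sqrt p$ for all $t\in E$ and $p\ge1$.
\end{enumerate}
\end{assumption}

\subsection{The invariant minimax class}
A kernel $g$ is \emph{invariant} if $g(xs,xt)=g(s,t)$ for all $x\in G$. A \emph{covariance} is a continuous real symmetric positive semi-definite kernel.

\begin{definition}[Class and risk]
For $\beta\ge0$ and $R>0$, let $\mathcal C_\beta(R)$ be the set of invariant covariances with $\norm C_{C^\beta(E\times E)}\le R$. For $\beta=0$ this is the supremum norm. At positive integers either usual convention for $C^\beta$ may be used. Set
\[
\Risk(\beta):=\inf_{\widetilde C}\sup_{C\in\mathcal C_\beta(R)}\EE\norm{\widetilde C-C}^2,
\]
where the field is Gaussian, the errors are $N(0,\sigma^2)$ with $\sigma>0$, and $f$ is a fixed density satisfying (A2).
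\end{definition}

The lower bounds thus allow $f$ and $\sigma$ to be known. The upper bounds hold under Assumption~\ref{ass} alone, for estimators that use neither. Constants in $\lesssim$ and $\asymp$ may depend on the action and on the fixed parameters $\beta,R,a,b,B,\sigma$ and $\gamma$ (introduced below). They do not depend on $n$, $m$, or a frequency.

\subsection{Invariant kernels in Fourier coordinates}\label{sec:fourier}
From here to the end of Section~\ref{sec:rates}, $G$ is connected and transitive. If a transitive $G$ is disconnected, its identity component $G^0$ is still transitive, and all the objects below are by definition those of $G^0$.

Write $E=G/H$, where $H$ is the stabiliser of a point $o$. Let $r$ be the codimension of a principal $H$-orbit in $E$, which is the dimension of $(E\times E)/G$. Fix an $\mathrm{Ad}$-invariant inner product on the Lie algebra, a maximal torus and a system of positive roots $\alpha$. Let $(\rho_\lambda,V_\lambda)$ be the irreducible unitary representation of highest weight $\lambda$, and $\kappa_\lambda^2\ge0$ its Casimir eigenvalue. Its \emph{dimension}, its \emph{multiplicity} in $L^2(E;\CC)$ and its \emph{frequency} are
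\[
N_\lambda:=\dim V_\lambda,\qquad k_\lambda:=\dim V_\lambda^H\le N_\lambda,\qquad \ell_\lambda:=1+\kappa_\lambda\asymp1+|\lambda|.
\]
Sums run over the spectrum $\Lambda:=\{\lambda:k_\lambda\ge1\}$. We use three classical facts:
\begin{gather}
N_\lambda\asymp\prod_{\alpha>0}\bigl(1+\inner\lambda\alpha\bigr),\label{eq:dim}\\
\sum_{\ell_\lambda\le K}k_\lambda N_\lambda\asymp K^d,\qquad
\sum_{\ell_\lambda\le K}k_\lambda^2\asymp K^r\qquad(K\ge1).\label{eq:weyl}
\end{gather}
The first follows from Weyl's dimension formula. The other two are Weyl's law for the Laplacian of the normal metric on $E$, and its version for $H$-invariant eigenfunctions \cite{BH,Donnelly}.

For $t=xo$, let $\Phi_\lambda(t):V_\lambda^H\to V_\lambda$ be the restriction of $\rho_\lambda(x)$. It is an isometry. By the Peter--Weyl theorem, an invariant square-integrable kernel has an expansion with $k_\lambda\times k_\lambda$ matrix coefficients,
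\begin{equation}\label{eq:expansion}
g(s,t)=\sum_\lambda\tr\bigl(A_\lambda(g)\,\Phi_\lambda(t)^*\Phi_\lambda(s)\bigr),
\qquad \norm g^2=\sum_\lambda\frac{\norm{A_\lambda(g)}_\HS^2}{N_\lambda}.
\end{equation}
A continuous invariant kernel is positive semi-definite if and only if every $A_\lambda(g)\succeq0$. In that case the series converges uniformly and $\sum_\lambda\tr A_\lambda(g)=g(o,o)=\norm g_\infty$ \cite{Yaglom}. A kernel or a space of functions has \emph{band limit} $L$ if it involves only weights with $\ell_\lambda\le L$.

Let $\mathcal B_\beta(R)$ be the set of invariant covariances $F$ such that
\begin{equation}\label{eq:tail}
\sum_{\ell_\lambda\ge K}\tr A_\lambda(F)\le RK^{-\beta}\qquad\text{for all }K\ge1.
\end{equation}
Let $\mathcal B_\beta^L(R)$ consist of its members with band limit $L$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Smoothness as a trace condition]\label{lem:classes}
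There is a constant $c_\beta$, equal to $1$ for $\beta=0$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\mathcal C_\beta(R)\subset\mathcal B_\beta(c_\beta R)$;
\item an invariant covariance $F$ with band limit $K$ satisfies $\norm F_{C^\beta}\le c_\beta K^\beta F(o,o)$;
\item if $F\in\mathcal B^L_\beta(R)$, its pointwise square $F^2$ belongs to $\mathcal B_\beta^{2L}(2^{\beta+1}R^2)$.
\end{enumerate}
\end{lemma}

\section{The growth of the spectrum}\label{sec:growth}

The risk depends on the joint growth of $k_\lambda$, $N_\lambda$ and $\ell_\lambda$. This section reduces that growth to finitely many pairs of integers.

\subsection{Profiles}
Let $\mathcal O_\lambda\subset L^2(E;\CC)$ be the space of highest weight vectors of weight $\lambda$, so that $\dim\mathcal O_\lambda=k_\lambda$. Under pointwise multiplication, $\mathcal O=\bigoplus_\lambda\mathcal O_\lambda$ is an algebra graded by the weights. It has no zero divisors, because its elements are analytic functions on a connected manifold. It is the algebra of invariants of a maximal unipotent subgroup in the coordinate ring of the affine variety $G_\CC/H_\CC$. Such algebras are finitely generated, by the Hadziev--Grosshans theorem \cite[\S9]{Grosshans}.

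Choose generators $\phi_i\in\mathcal O_{\lambda_i}$, $1\le i\le q$, with $\lambda_i\ne0$. For $u\in\NN^q$, where $\NN=\{0,1,\dots\}$, the monomial $\phi^u$ has weight $\lambda(u)=\sum_iu_i\lambda_i$. Order the exponents by total degree and then lexicographically. Let $\mathcal M$ be the set of $u$ for which $\phi^u$ is not a linear combination of earlier monomials. These monomials form a basis of $\mathcal O$, so
\begin{equation}\label{eq:mult}
k_\lambda=\#\{u\in\mathcal M:\lambda(u)=\lambda\}.
\end{equation}
The complement of $\mathcal M$ is stable under increasing coordinates, and has finitely many minimal elements by Dickson's lemma. If $u_0$ bounds their coordinates, membership of $u$ in $\mathcal M$ depends only on the numbers $\min(u_i,u_0)$. Hence $\mathcal M$ is a finite disjoint union of \emph{pieces} $v+\NN^I$, where $\NN^I$ denotes the exponents supported in $I\subset\{1,\dots,q\}$. On each piece,
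\begin{equation}\label{eq:proper}
\ell_{\lambda(u)}\asymp1+\max_iu_i.
\end{equation}
Otherwise a non-trivial non-negative combination of the $\lambda_i$, $i\in I$, would vanish. As the weights lie in a lattice, its coefficients could be taken to be integers, and \eqref{eq:mult} would give $k_{\lambda(v)}=\infty$.

For $S\subset\{1,\dots,q\}$, let $\rk(S)$ be the dimension of the span of $\{\lambda_i:i\in S\}$. Put $c(S):=|S|-\rk(S)$, and let $e(S)$ be the number of positive roots not orthogonal to this span.

\begin{definition}[Profiles and the exponent]\label{def:theta}
A non-empty set $S$ is \emph{free} if $\NN^S\subset\mathcal M$. Its \emph{profile} is
\[
(d_S,r_S):=\bigl(|S|+e(S),\ |S|+c(S)\bigr).
\]
Set $\theta=\theta_\beta:=\max_{S\text{ free}}r_S/(2\beta+d_S)$. We call $\beta$ \emph{critical} if $\theta_\beta<1$ and two distinct profiles attain the maximum.
\end{definition}

For a piece $v+\NN^I$, every non-empty subset of $I$ is free. Since $\mathcal M$ is infinite, free sets exist. Two distinct profiles tie for at most one $\beta$, so there are finitely many critical values.

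\subsection{The counting lemma}
For $t\ge0$ and $K\ge1$ put
\[
\Sigma(K,t):=\sum_{K\le\ell_\lambda<2K}k_\lambda^2\Bigl(\frac{k_\lambda}{N_\lambda}\Bigr)^t,
\qquad \chi_S(t):=r_S-t(d_S-r_S),\qquad \chi(t):=\max_{S\text{ free}}\chi_S(t).
\]

\begin{lemma}[Counting]\label{lem:count}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each free $S$ and $K\ge1$ there are integers $0\le k'_\lambda\le k_\lambda$, vanishing unless $\ell_\lambda\lesssim K$, such that
\[
\sum_\lambda(k'_\lambda)^2\gtrsim K^{r_S},\qquad\sum_\lambda k'_\lambda N_\lambda\lesssim K^{d_S}.
\]
In particular $1\le r_S\le d_S$ and $0<\theta\le1$.
\item For fixed $t\ge0$, $\Sigma(K,t)\lesssim K^{\chi(t)}(\log eK)^{q(2+t)}$. The logarithmic factor can be omitted if only one profile attains $\chi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k'_\lambda$ count the $u\in\NN^S$ of weight $\lambda$ with all coordinates at most $K$. Then $\sum k'_\lambda\asymp K^{|S|}$. Only $O(K^{\rk(S)})$ weights occur, and each has $N_\lambda\lesssim K^{e(S)}$ by \eqref{eq:dim}. This gives the second bound, and Cauchy--Schwarz gives the first. Since $k'_\lambda\le N_\lambda$, letting $K\to\infty$ yields $r_S\le d_S$.

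(ii) Cut each piece $v+\NN^I$ into the boxes
\[
\mathcal M_j:=\{v+u:u\in\NN^I,\ 2^{j_i}\le1+u_i<2^{j_i+1}\text{ for }i\in I\},\qquad j\in\NN^I.
\]
Put $J=\max_ij_i$, and $S_h=\{i:j_i\ge h\}$ for $1\le h\le J$. These sets are free and nested. By \eqref{eq:proper} and \eqref{eq:dim}, the box and its weights satisfy
\[
\#\mathcal M_j=2^{\sum_h|S_h|},\qquad\ell_\lambda\asymp2^J,\qquad N_\lambda\asymp2^{\sum_he(S_h)}.
\]
For the last relation, note that all $\inner{\lambda_i}\alpha\ge0$. Hence $1+\inner\lambda\alpha\asymp2^{J_\alpha}$, where $J_\alpha$ is the number of $h$ for which $\alpha$ is not orthogonal to the weights of $S_h$.

Let $k_{\lambda,j}$ count the points of weight $\lambda$ in the box. Since the $S_h$ are nested, there is $I_0\subset S_1$ such that $I_0\cap S_h$ indexes a basis of the span of the weights of $S_h$, for every $h$. A point of the box with given weight is determined by its coordinates outside $I_0$. Thus $k_{\lambda,j}\le2^{\sum_hc(S_h)}$, and
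\[
\sum_\lambda k_{\lambda,j}^{2+t}N_\lambda^{-t}
\lesssim2^{\sum_h[|S_h|+(1+t)c(S_h)-te(S_h)]}=2^{\sum_h\chi_{S_h}(t)}.
\]
(For $J=0$ the box is one point and the sums over $h$ are empty.) By \eqref{eq:mult} and Minkowski's inequality,
\[
\Sigma(K,t)^{1/(2+t)}\lesssim K^{\chi(t)/(2+t)}\sum_{\text{pieces}}\ \sum_{j:\,2^J\asymp K}2^{-\sum_h[\chi(t)-\chi_{S_h}(t)]/(2+t)}.
\]
There are $O((\log eK)^q)$ terms, each at most one. This proves the general bound.

The vector $j$ is specified by a chain of free sets, for which there are finitely many choices, and by the number of repetitions of each member. These numbers add up to $J$, which takes $O(1)$ values. The members of a chain have distinct profiles, since $d_S$ increases strictly with $S$. If only one profile attains $\chi(t)$, the summand therefore decays geometrically in all repetition numbers but at most one, and that one is determined by $J$ and the others. The sum is then bounded.
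\end{proof}

\begin{remark}[A zeta function]
The exponent does not depend on the generators. Indeed $\theta/(1-\theta)\in(0,\infty]$ is the abscissa of convergence in $t$ of
\[
\sum_\lambda k_\lambda^2\bigl(k_\lambda/(\ell_\lambda^{2\beta}N_\lambda)\bigr)^t.
\]
Convergence above this value follows from part (ii). Below it, part (i) and H\"older's inequality bound the series from below by a multiple of $K^{\chi(t)-2\beta t}$, which tends to infinity. For $\beta=0$ and a compact group acting on itself from both sides, the series is the Witten zeta function at $2t$.
\end{remark}

\subsection{The exponent in geometric terms}

\begin{proposition}[The generic profile]\label{prop:generic}
The pair $(d,r)$ is a profile, and every other profile has $r_S\le r-1$. Moreover $\theta=r/(2\beta+d)$, and $\beta$ is not critical, in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
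\item $r=1$ and $\beta\ge0$;
\item $2\beta>(r-1)(d-r)$;
\item $E$ is an irreducible symmetric space of compact type, $G$ is its connected isometry group, and $\beta\ge0$. Here $r$ is the rank of $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar k$ and $\bar e$ be the values of $\rk$ and $e$ on $\{1,\dots,q\}$, and let $\bar c$ be the largest $c(S)$ over free sets. There are $O(K^{\bar k})$ weights in $\Lambda$ with $\ell_\lambda\le K$, and each has $N_\lambda\lesssim K^{\bar e}$. Each also has $k_\lambda\lesssim K^{\bar c}$, because a point of given weight in $v+\NN^I$ is determined by $c(I)$ coordinates, which are $O(K)$ by \eqref{eq:proper}.

Conversely, the proof of Lemma~\ref{lem:count}(i) and the pigeonhole principle give a weight $\lambda_0$ with $\ell_{\lambda_0}\lesssim K$ and $k_{\lambda_0}\gtrsim K^{\bar c}$. Multiplication by $\phi^u$ injects $\mathcal O_{\lambda_0}$ into $\mathcal O_{\lambda_0+\lambda(u)}$. As $u$ ranges over the integer points of $[K,2K]^q$, we obtain $\gtrsim K^{\bar k}$ weights of frequency $O(K)$ with $k_\lambda\gtrsim K^{\bar c}$ and $N_\lambda\gtrsim K^{\bar e}$. Comparison with \eqref{eq:weyl} gives
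\[
d=\bar k+\bar c+\bar e,\qquad r=\bar k+2\bar c
\]
(compare \cite{Panyushev}). Hence $r_S=\rk(S)+2c(S)\le r$. Equality forces $\rk(S)=\bar k$ and $c(S)=\bar c$, so that $e(S)=\bar e$ and $d_S=d$. Equality does occur, by Lemma~\ref{lem:count}(ii) at $t=0$ and \eqref{eq:weyl}.

In case (a) there is no other profile. In case (b), any other profile satisfies
\[
\frac{r_S}{2\beta+d_S}\le\frac{r_S}{2\beta+r_S}\le\frac{r-1}{2\beta+r-1}<\frac r{2\beta+d}.
\]

In case (c) we use the following standard facts \cite{Helgason1,Helgason2}, valid for a suitable torus and ordering. All $k_\lambda\le1$, and $\Lambda$ lies in an $r$-dimensional subspace $\mathfrak a^*$. Exactly $d-r$ positive roots have a non-zero projection on $\mathfrak a^*$. These projections are the positive roots of an irreducible root system, repeated with multiplicities invariant under its Weyl group.

Let $\hat\alpha$ denote the projections scaled to unit length. The symmetric operator $\sum\hat\alpha\otimes\hat\alpha$ commutes with the Weyl group, which acts irreducibly, so it is $(d-r)/r$ times the identity. Since $k_\lambda\le1$, a free set has $c(S)=0$ and $r_S=|S|=\rk(S)$. If $\Pi_S$ is the projection onto the span of its weights, then
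\[
r_S\,\frac{d-r}r=\sum|\Pi_S\hat\alpha|^2\le e(S).
\]
Equality would put every $\hat\alpha$ in this span or in its orthogonal complement, which irreducibility excludes when $r_S<r$. Thus every other profile has $r_S<r$ and $d_S>r_Sd/r$. It follows that $r_S/(2\beta+d_S)<r/(2\beta+d)$ for all $\beta\ge0$.
\end{proof}

\begin{lemma}[The role of the fundamental group]\label{lem:pi1}
If $\pi_1(E)$ is finite, then $N_\lambda\gtrsim\ell_\lambda$ on $\Lambda$. Otherwise $N_\lambda=1$ for infinitely many $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Let $G'$ be the commutator subgroup. The quotient $\mathbb T=G/G'H$ is a torus, and its characters are the one-dimensional members of $\Lambda$.

If $\mathbb T$ is non-trivial, there are infinitely many of them. Also $E\to\mathbb T$ is a bundle with compact fibre, so the image of $\pi_1(E)$ has finite index in $\pi_1(\mathbb T)$, and $\pi_1(E)$ is infinite.

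If $\mathbb T$ is trivial, the compact semisimple group $G'$ is transitive. Its fundamental group is finite, and the homotopy sequence shows that $\pi_1(E)$ is finite too. No $\lambda_i$ is orthogonal to all roots, since it would then be a non-trivial character. For $\lambda=\lambda(u)$, formula \eqref{eq:dim} gives
\[
N_\lambda\gtrsim1+\sum_{\alpha>0}\inner\lambda\alpha\gtrsim1+\sum_iu_i\gtrsim\ell_\lambda.\qedhere
\]
\end{proof}

\section{The fluctuations of the pair process}\label{sec:fluct}

For a continuous kernel $g$, define
\[
\UU(g):=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne j'}Y_{ij}Y_{ij'}\,g(T_{ij},T_{ij'}).
\]
We bound $\UU-\EE\UU$ uniformly over differences of invariant covariances. Nothing in this section requires the field to be centred or its covariance to be invariant. The results therefore also apply to the process $\UU_1$ obtained by setting every $Y_{ij}=1$.

\subsection{Separating subjects from pairs}
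For signed measures write $g(\xi,\xi')=\iint g\,d\xi\,d\xi'$. Put
\[
\xi_{ij}:=Y_{ij}\delta_{T_{ij}},\qquad\bar\xi_i:=X_if\mu,\qquad\eta_{ij}:=\xi_{ij}-\bar\xi_i.
\]
Given $X_i$, the $\eta_{ij}$ are independent and centred. Define
\[
\DD(g):=\frac1{nm(m-1)}\sum_i\sum_{j\ne j'}g(\eta_{ij},\eta_{ij'}).
\]

\begin{lemma}[Two sources of error]\label{lem:two}
There is a random variable $W_0\ge0$ with $\EE W_0^2\lesssim1/n$ such that, simultaneously for all continuous invariant $g$,
\[
|\UU(g)-\EE\UU(g)-\DD(g)|\le W_0\norm g.
\]
For each such $g$, $\EE|\DD(g)|^2\lesssim\norm g^2/P$.
\end{lemma}

\begin{proof}
We have $\UU-\DD=n^{-1}\sum_i\mathbb L_i$, where
\[
\mathbb L_i(g)=\frac1m\sum_j\bigl[g(\xi_{ij},\bar\xi_i)+g(\bar\xi_i,\xi_{ij})\bigr]-g(\bar\xi_i,\bar\xi_i).
\]
Invariance and transitivity give $\norm{g(t,\cdot)}=\norm{g(\cdot,t)}=\norm g$ for every $t$. Hence
\[
|\mathbb L_i(g)|\le\Bigl(\frac2m\sum_j|Y_{ij}|\,\norm{X_if}+\norm{X_if}^2\Bigr)\norm g.
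\]
By (A2) and (A3), the $\mathbb L_i$ are i.i.d.\ functionals on the Hilbert space of invariant kernels, with bounded second moment. Let $W_0$ be the norm of their centred average. Since $\EE\DD=0$, the first claim follows.

Terms of $\DD(g)$ with distinct $(i,\{j,j'\})$ are orthogonal. Centring in each argument, given $X_i$, is an $L^2$ contraction. Therefore
\[
\EE|g(\eta_{i1},\eta_{i2})|^2\le\EE|Y_{i1}Y_{i2}\,g(T_{i1},T_{i2})|^2\lesssim\norm g^2,
\]
which gives the second claim.
\end{proof}

\begin{remark}[What transitivity removes]
For a smoother of bandwidth $h$, pairs that share one observation contribute a variance of order $1/(nmh^d)$. Under a transitive group this contribution is absorbed into $W_0$, uniformly in the resolution. This is why the rates depend on $m$ only through $nm^2$.
\end{remark}

\subsection{The noise in one representation}
Write $\Phi_\lambda(\eta)=\int\Phi_\lambda\,d\eta$, and let $\Xi_{ijj'}$ be the Hermitian part of $\Phi_\lambda(\eta_{ij'})^*\Phi_\lambda(\eta_{ij})$. For band-limited $g$, the expansion \eqref{eq:expansion} gives
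\begin{equation}\label{eq:Z}
\DD(g)=\sum_\lambda\tr\bigl(A_\lambda(g)Z_\lambda\bigr),\qquad
Z_\lambda:=\frac1n\sum_iZ_{\lambda,i},\qquad Z_{\lambda,i}:=\binom m2^{-1}\sum_{j<j'}\Xi_{ijj'}.
\end{equation}
For a random Hermitian $k\times k$ matrix and even $p\ge2$, put $\norm Z_{(p)}:=(k^{-1}\EE\tr Z^p)^{1/p}$.

We use two inequalities for independent centred Hermitian matrices $M_i$, both with a universal constant $c$. Symmetrisation and the non-commutative Khintchine inequality \cite[\S9.8]{Pisier} give
\begin{equation}\label{eq:nck}
\Bigl\|\sum_iM_i\Bigr\|_{(p)}\le c\sqrt p\,\Bigl\|\Bigl(\sum_iM_i^2\Bigr)^{1/2}\Bigr\|_{(p)}.
\end{equation}
Let $\Gamma$ be the centred Gaussian Hermitian matrix whose entries have the same covariances as those of $\sum_iM_i$. The moment universality theorem of \cite[\S2.2]{BvH} gives
\begin{equation}\label{eq:bvh}
\Bigl\|\sum_iM_i\Bigr\|_{(p)}\le\norm\Gamma_{(p)}+cp^2\Bigl(\sum_i\norm{M_i}_{(p)}^p\Bigr)^{1/p}.
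\end{equation}

\begin{lemma}[Moments of the noise matrices]\label{lem:moments}
Uniformly in $\lambda\in\Lambda$ and even $p\ge2$,
\[
N_\lambda\,\EE\tr Z_\lambda^2\lesssim\frac{k_\lambda^2}P,\qquad
\norm{Z_\lambda}_{(p)}\lesssim\sqrt{\frac{k_\lambda+p}{PN_\lambda}}+\frac{p^{7/2}n^{1/p}}{n\sqrt m}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:two} to a kernel with a single non-zero coefficient. For every Hermitian $A$,
\begin{equation}\label{eq:weak}
\EE|\tr(AZ_\lambda)|^2\lesssim\norm A_\HS^2/(PN_\lambda).
\end{equation}
Summing over an orthonormal basis of Hermitian matrices proves the first bound.

Let $\Gamma$ be the Gaussian matrix associated with $Z_\lambda$. By \eqref{eq:weak}, $x^*\Gamma x$ has variance $O(1/(PN_\lambda))$ for every unit vector $x$. The norm $\norm\Gamma_\op$ is at most twice the maximum of $|x^*\Gamma x|$ over a $1/4$-net of the unit sphere, which can be chosen with at most $9^{2k_\lambda}$ points. Hence $\norm\Gamma_{(p)}\lesssim\sqrt{(k_\lambda+p)/(PN_\lambda)}$.

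Since $\Phi_\lambda(t)$ is an isometry, $\norm{\Phi_\lambda(\eta_{ij})}_\op\le|Y_{ij}|+\int|X_i|f\,d\mu$. By (A3), $\norm{\Xi_{ijj'}}_\op$ has $L^p$ norm $O(p)$. In Hoeffding's representation of a U-statistic, $Z_{\lambda,i}$ is an average, over permutations of $\{1,\dots,m\}$, of means of $\lfloor m/2\rfloor$ matrices $\Xi_{ijj'}$ with disjoint pairs of indices. Given $X_i$, these matrices are independent and centred. Applying \eqref{eq:nck} conditionally, and then the triangle inequality, gives $\norm{Z_{\lambda,i}}_{(p)}\lesssim p^{3/2}m^{-1/2}$. Now apply \eqref{eq:bvh} with $M_i=Z_{\lambda,i}/n$.
\end{proof}

\subsection{A uniform bound}
Define
\[
\Delta:=\frac1n+P^{-1/(1+\theta)},\qquad\bar\Delta:=\frac1n+P^{-1/(1+\theta)}(\log en)^{\nu},
\]
where $\nu=0$ if $\beta$ is not critical, and $\nu=1+q\bigl(2+\theta/(1-\theta)\bigr)$ if it is.

\begin{proposition}[Uniform fluctuation bound]\label{prop:uniform}
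Assume that $\beta>0$ or that $\pi_1(E)$ is finite, and let $1\le L\le n^\gamma$ for a fixed $\gamma$. There are a constant $c$ and a random variable $W\ge0$ with $\EE W^2\lesssim\bar\Delta$ such that
\[
|(\UU-\EE\UU)(F-F')|\le W\norm{F-F'}+c\bar\Delta\qquad\text{for all }F,F'\in\mathcal B_\beta^L(R).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:two} it suffices to treat $\DD$. All sums below are restricted to $\ell_\lambda\le L$.

\emph{Thresholding.} Given thresholds $\tau_\lambda>0$, split $Z_\lambda$ into the matrix obtained by clipping its eigenvalues at $\pm\tau_\lambda$ and a remainder. Put $w_\lambda:=N_\lambda\tr(|Z_\lambda|-\tau_\lambda)_+^2$. By \eqref{eq:Z}, \eqref{eq:expansion} and Cauchy--Schwarz,
\begin{equation}\label{eq:split}
|\DD(F-F')|\le\sum_\lambda\tau_\lambda\tr A_\lambda(F+F')+\Bigl(\sum_\lambda w_\lambda\Bigr)^{1/2}\norm{F-F'}.
\end{equation}
We must choose the thresholds so that the first sum and $\sum\EE w_\lambda$ are both $O(\bar\Delta)$. Since $(|z|-\tau)_+^2\le\min(z^2,\tau^{2-p}z^p)$, Lemma~\ref{lem:moments} gives
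\begin{equation}\label{eq:w}
\EE w_\lambda\le\min\Bigl\{\frac{ck_\lambda^2}P,\ k_\lambda N_\lambda\tau_\lambda^{2-p}\norm{Z_\lambda}_{(p)}^p\Bigr\}.
\end{equation}
The sum $\Delta$ dominates the geometric mean of its two terms with weight $(1+\theta)/4$ on the second. This yields
\begin{equation}\label{eq:gap}
n\sqrt m\,\Delta\ge n^{\theta/4}.
\end{equation}

\emph{The case $\theta<1$.} Let $(d_*,r_*)$ be a profile attaining $\theta$, and set
\[
K_*:=P^{1/(2\beta+d_*+r_*)},\qquad
\delta^2:=P^{-1/(1+\theta)}=\frac{K_*^{r_*}}P=K_*^{-2\beta-d_*},\qquad
t_0:=\frac\theta{1-\theta}.
\]
Thus $t_0=r_*/(2\beta+d_*-r_*)$. The inequality $r_S\le\theta(2\beta+d_S)$ is equivalent to $\chi_S(t_0)\le2\beta t_0$. So the profiles attaining $\theta$ are exactly those attaining $\chi(t_0)$.

For $K\in\{1,2,4,\dots\}$ and $K\le\ell_\lambda<2K$, take
\[
\tau_\lambda:=\Delta+\delta^2K^\beta\omega_K,\qquad\omega_K:=\min(K/K_*,K_*/K)^{\zeta}.
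\]
Here $\zeta=0$ if $\beta$ is zero or critical. Otherwise $\zeta>0$ is a small constant chosen below. If $\beta=0$ the thresholds are constant, and the first sum in \eqref{eq:split} is at most $4R\Delta$. If $\beta>0$, then by \eqref{eq:tail} it is at most $2R\Delta+2R\delta^2\sum_{K\le L}\omega_K\lesssim\bar\Delta$.

Fix an even $p$ with $p/2-1\ge2t_0$ and $p\theta/4\ge\gamma d+2$. For $0\le t\le2t_0$ we have $\min(1,x^{p/2-1})\le x^t$. Insert Lemma~\ref{lem:moments} into \eqref{eq:w} and use $\tau_\lambda\ge\Delta$ to obtain
\[
\EE w_\lambda\lesssim\frac{k_\lambda^2}P\Bigl(\frac{k_\lambda}{PN_\lambda\tau_\lambda^2}\Bigr)^t
+k_\lambda N_\lambda\,n\Delta^2\,(n\sqrt m\,\Delta)^{-p}.
\]
By \eqref{eq:weyl} and \eqref{eq:gap}, the second terms sum to $O(n^{\gamma d+1-p\theta/4})=O(1/n)$. The sum of the first terms over $K\le\ell_\lambda<2K$ is at most
\begin{equation}\label{eq:shell}
\frac{\Sigma(K,t)}{P\,(P\delta^4K^{2\beta}\omega_K^2)^t}
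=\delta^2\Bigl(\frac K{K_*}\Bigr)^{r_*(1-t/t_0)}\omega_K^{-2t}\;\frac{\Sigma(K,t)}{K^{r_*-t(d_*-r_*)}}.
\end{equation}

Suppose $\beta$ is not critical. Choose $0<t_-<t_0<t_+<2t_0$ so close to $t_0$ that $(d_*,r_*)$ is the only profile attaining $\chi(t_\pm)$. At these two values the last fraction in \eqref{eq:shell} is bounded, by Lemma~\ref{lem:count}(ii). Use $t_-$ when $K\le K_*$ and $t_+$ when $K>K_*$. If $2t_\pm\zeta<r_*|1-t_\pm/t_0|$, the bounds decay geometrically on both sides of $K_*$, and their sum is $O(\delta^2)$.

If $\beta$ is critical, use $t=t_0$ for all $K$. There are $O(\log n)$ values of $K$, and Lemma~\ref{lem:count}(ii) bounds the total by $O(\delta^2(\log en)^\nu)$.

\emph{The case $\theta=1$.} Here $\beta=0$, so $\pi_1(E)$ is finite. Take an even $p\asymp\log n$ with $e^{-p}\le n^{-\gamma d-1}$. If $N_\lambda\ge p$, then $k_\lambda+p\le2N_\lambda$, and Lemma~\ref{lem:moments} and \eqref{eq:gap} give $\norm{Z_\lambda}_{(p)}\le c_1\Delta$. Take $\tau_\lambda=ec_1\Delta$ for every $\lambda$. The first sum in \eqref{eq:split} is $O(\Delta)$.

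By the second bound in \eqref{eq:w}, the weights with $N_\lambda\ge p$ contribute $O(L^de^{-p})=O(1/n)$ to $\sum\EE w_\lambda$. The remaining weights have $\ell_\lambda\lesssim p$ by Lemma~\ref{lem:pi1}. By the first bound in \eqref{eq:w}, they contribute $O(p^r/P)=O(P^{-1/2})$.
\end{proof}

\section{Rates at a fixed smoothness level}\label{sec:rates}

For a non-empty compact set $\mathcal F$ of band-limited invariant covariances, let $\Chat_{\mathcal F}$ be a measurable choice of
\begin{equation}\label{eq:lse}
\Chat_{\mathcal F}\in\argmin_{F\in\mathcal F}\sum_i\sum_{j\ne j'}\bigl(Y_{ij}Y_{ij'}-F(T_{ij},T_{ij'})\bigr)^2.
\end{equation}
For $\mathcal F=\mathcal B_\beta^L(R)$ this is a semidefinite programme in the matrices $A_\lambda$. On a sphere, with $\beta=0$, it is least squares over non-negative combinations of normalised Gegenbauer polynomials whose coefficients sum to at most $R$.

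\begin{theorem}[Oracle inequality]\label{thm:upper}
Let Assumption~\ref{ass} and the hypotheses of Proposition~\ref{prop:uniform} hold, and let $\mathcal F\subset\mathcal B_\beta^L(R)$. Whether or not $C$ is invariant,
\[
\EE\norm{\Chat_{\mathcal F}-C}^2\lesssim\inf_{F\in\mathcal F}\norm{F-C}^2+\bar\Delta.
\]
\end{theorem}

\begin{proof}
Write $\Chat=\Chat_{\mathcal F}$ and $\norm g_f^2=\iint g^2\,(f\otimes f)\,d\mu\,d\mu$. Up to scaling and a term free of $F$, the criterion \eqref{eq:lse} is $\UU_1(F^2)-2\UU(F)$. Its expectation is $\norm{F-C}_f^2-\norm C_f^2$. For any $F\in\mathcal F$, minimality therefore gives
\begin{equation}\label{eq:basic}
\norm{\Chat-C}_f^2\le\norm{F-C}_f^2+2|(\UU-\EE\UU)(\Chat-F)|+|(\UU_1-\EE\UU_1)(\Chat^2-F^2)|.
\end{equation}
Proposition~\ref{prop:uniform} controls the first fluctuation. It also controls the second, because $\Chat^2$ and $F^2$ belong to $\mathcal B_\beta^{2L}(2^{\beta+1}R^2)$ by Lemma~\ref{lem:classes}(iii). Since $\norm{\Chat^2-F^2}\le2R\norm{\Chat-F}$, we obtain
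\[
a^2\norm{\Chat-C}^2\le b^2\norm{F-C}^2+W'\bigl(\norm{\Chat-C}+\norm{F-C}\bigr)+c\bar\Delta,
\]
with $\EE W'^2\lesssim\bar\Delta$. Hence $\norm{\Chat-C}^2\lesssim\norm{F-C}^2+W'^2+\bar\Delta$. Take expectations.
\end{proof}

Let $\Pi C(s,t):=\int_GC(xs,xt)\,dx$ be the average of $C$ under the Haar probability measure.

\begin{corollary}[Risk under exact or approximate symmetry]\label{cor:upper}
Let Assumption~\ref{ass} hold with $\norm C_{C^\beta}\le R$. Take $L=n^\gamma$ with $\gamma\ge1$, and assume that $2\beta\gamma\ge1$ or that $\pi_1(E)$ is finite. Then, for $\mathcal F=\mathcal B_\beta^L(c_\beta R)$,
\[
\EE\norm{\Chat_{\mathcal F}-C}^2\lesssim\bar\Delta+\norm{C-\Pi C}^2.
\]
\end{corollary}

\begin{proof}
We have $\Pi C\in\mathcal C_\beta(R)$. By Lemma~\ref{lem:classes}(i), its truncation $F$ to frequencies $\ell_\lambda\le L$ lies in $\mathcal F$. Since $\norm A_\HS\le\tr A$ for $A\succeq0$,
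\begin{equation}\label{eq:bias}
\norm{\Pi C-F}^2\le\frac{(c_\beta RL^{-\beta})^2}{\inf\{N_\lambda:\lambda\in\Lambda,\ \ell_\lambda>L\}}\lesssim\frac1n.
\end{equation}
The last step uses $2\beta\gamma\ge1$ or Lemma~\ref{lem:pi1}. Apply Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[The band limit is not a bandwidth]
Every sufficiently large power of $n$ may serve as $L$. It is the positivity and trace constraints that regularise the fit. They also control the random design, because the square of a covariance is again a covariance. For this reason no smoothness of $f$ is needed.
\end{remark}

\section{Minimax lower bounds}\label{sec:lower}

In this section $G$ may be disconnected. The inner product of Section~\ref{sec:fourier} is then chosen invariant under all of $G$, so that $G$ preserves frequencies.

We use Fano's lemma in the following form \cite[Ch.~2]{Tsybakov}. Suppose that $M\ge16$ members of the class are at mutual distance at least $s$, and that the Kullback--Leibler divergences between their data distributions are at most $\frac14\log M$. Then $\Risk(\beta)\ge s^2/8$.

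\begin{lemma}[Information]\label{lem:kl}
For every action, $\Risk(\beta)\gtrsim1/n$. If two covariances $C,C'$ agree on the diagonal, the divergence between their data distributions is at most $b^2P\norm{C-C'}^2/(2\sigma^4)$.
\end{lemma}

\begin{proof}
Consider the constant covariances $v=R/2$ and $v=(1+n^{-1/2})R/2$. The data are a randomisation of $n$ draws from $N(0,v)$, so the divergence is bounded. Le Cam's two-point bound gives the first claim.

Given the design, the observations of one subject are centred Gaussian with covariance matrices $\Sigma,\Sigma'\succeq\sigma^2I$. The sum of the divergences in the two directions is
\[
\tfrac12\tr\bigl(\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\bigr)\le\frac{\norm{\Sigma-\Sigma'}_\HS^2}{2\sigma^4}.
\]
The diagonal of $\Sigma-\Sigma'$ vanishes. Average over the design and sum over subjects.
\end{proof}

\subsection{A bound for every invariant subspace}

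\begin{theorem}[Lower bound for transitive actions]\label{thm:lower}
Let $G$ be transitive. Let $\mathcal V\subset L^2(E;\CC)$ be a non-zero $G^0$-invariant space with band limit $K$. Put $Q=\dim\mathcal V$ and $D=\dim\End_{G^0}(\mathcal V)$, the sum of the squared multiplicities in $\mathcal V$. Then, uniformly in $\mathcal V$,
\begin{equation}\label{eq:subspace}
\Risk(\beta)\gtrsim\min\Bigl\{\frac DP,\ \frac1{K^{2\beta}Q}\Bigr\}.
\end{equation}
Consequently $\Risk(\beta)\gtrsim\Delta$ for every $\beta\ge0$.
\end{theorem}

\begin{proof}
\emph{Reduction.} Replace $\mathcal V$ by the sum of its $G$-translates and their complex conjugates. This multiplies $Q$ by at most $2[G:G^0]$. If $\psi$ is the character of the new space, the dimension of its $G$-commutant is $\int_G|\psi|^2\ge D/[G:G^0]$, as is seen by restricting the integral to $G^0$. We may thus assume that $\mathcal V$ is the complexification of a real $G$-invariant space, and that $D=\dim\End_G(\mathcal V)$.

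Let $\mathcal S$ be the space of real symmetric invariant kernels whose operators have range in $\mathcal V$. The real commutant is a sum of matrix algebras over $\RR$, $\CC$ and the quaternions. In each of these, the self-adjoint matrices make up at least a quarter of the dimension. So the subspace $\mathcal S_0\subset\mathcal S$ of trace zero has dimension $D_0\ge D/4-1$. If $D\le64$, the bound follows from $\Risk(\beta)\gtrsim1/n$. Otherwise $D_0\ge D/8\ge8$.

\emph{Construction.} For $\delta>0$ let
\[
\mathcal K:=\{C\in\mathcal S:\ C\succeq0,\ \tr C=\delta\sqrt Q,\ \norm C\le2\delta\}.
\]
By transitivity, every member has the constant diagonal $\delta\sqrt Q$. By Lemma~\ref{lem:classes}(ii), $\mathcal K\subset\mathcal C_\beta(R)$ as soon as $c_\beta K^\beta\delta\sqrt Q\le R$.

\emph{Separation.} Let $g\in\mathcal S_0$ with $\norm g\le\delta$. The positive and negative parts $g_\pm$ of this operator lie in $\mathcal S$ and have norm at most $\delta$. They have the same trace, which is at most $\delta\sqrt Q$. Add to both the operator
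\[
Q^{-1}\bigl(\delta\sqrt Q-\tr g_+\bigr)I_{\mathcal V},
\]
where $I_{\mathcal V}$ is the projection onto $\mathcal V$. This operator is positive and has norm at most $\delta$, so both sums lie in $\mathcal K$. Thus $\mathcal K-\mathcal K$ contains the ball of radius $\delta$ in $\mathcal S_0$.

Take a maximal $\delta/8$-separated subset of $\mathcal K$, with $M$ elements. Their differences form a $\delta/4$-net of that ball. Comparing volumes gives $M^2\ge4^{D_0}$.

\emph{Information.} By Lemma~\ref{lem:kl}, divergences within $\mathcal K$ are $O(P\delta^2)$. Fano's lemma therefore applies when $\delta^2$ is a small multiple of the right side of \eqref{eq:subspace}, and proves that bound.

Finally, for a free set $S$, let $\mathcal V$ contain $k'_\lambda$ copies of each $V_\lambda$, with $k'_\lambda$ as in Lemma~\ref{lem:count}(i). Then $\Risk(\beta)\gtrsim\min\{K^{r_S}/P,K^{-2\beta-d_S}\}$. Choose $K=P^{1/(2\beta+d_S+r_S)}$, maximise over $S$, and combine with the bound $1/n$.
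\end{proof}

\subsection{When symmetry is not enough}

\begin{proposition}[Two obstructions]\label{prop:obstruct}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $G$ is not transitive, then $\Risk(\beta)\gtrsim(nm)^{-2\beta/(2\beta+1)}$ for every $\beta\ge0$.
\item If $G$ is transitive and $\pi_1(E)$ is infinite, then $\Risk(0)\gtrsim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Averaging a smooth function that separates two orbits gives a non-constant smooth invariant function $\vartheta$. By Sard's theorem and compactness, after an affine rescaling, $[0,1]$ consists of regular values interior to its range. The image of $\mu$ under $\vartheta$ then has a density on $[0,1]$ bounded above and away from zero.

Take a non-zero smooth function $0\le\psi\le1$ supported in $(0,1)$, and let $1/h$ be an integer. For $\omega\in\{0,1\}^{1/h}$ set
\[
\varphi_\omega:=c_0\Bigl(1+h^\beta\sum_{l=0}^{1/h-1}\omega_l\,\psi(\vartheta/h-l)\Bigr),\qquad C_\omega:=\varphi_\omega\otimes\varphi_\omega.
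\]
For a small constant $c_0$, all $C_\omega$ lie in $\mathcal C_\beta(R)$. On the set $\{\vartheta\notin[0,1]\}$, which has positive measure, every $\varphi_\omega$ equals $c_0$. Restricting one argument to this set gives $\norm{C_\omega-C_{\omega'}}\gtrsim\norm{\varphi_\omega-\varphi_{\omega'}}$. The Varshamov--Gilbert bound now provides $2^{1/(8h)}$ covariances at mutual distance $\gtrsim h^\beta$.

The field is $X_i=z_i\varphi_\omega$ with $z_i$ standard normal. Even if the $z_i$ are revealed, the divergences are $O(nmh^{2\beta})$. Apply Fano's lemma with $1/h$ a large multiple of $(nm)^{1/(2\beta+1)}$, rounded up.

(ii) By Lemma~\ref{lem:pi1}, there are infinitely many $G^0$-invariant lines with distinct frequencies. Together with its $G$-translates and their conjugates, each spans a space $\mathcal V_l$ of dimension at most $2[G:G^0]$. The kernels $R\,I_{\mathcal V_l}/\dim\mathcal V_l$ are mutually orthogonal members of $\mathcal C_0(R)$, with diagonal $R$ and norm $\asymp1$. By Lemma~\ref{lem:kl} their divergences are $O(P)$, uniformly in $l$. Apply Fano's lemma to sufficiently many of them.
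\end{proof}

\section{Thresholds and the universal floor}\label{sec:floor}

Throughout this section $G$ is any compact Lie group acting smoothly on $E$.

\begin{theorem}[Minimax rate on a homogeneous manifold]\label{thm:main}
Let $G$ be transitive. Assume that $\beta>0$, or that $\beta=0$ and $\pi_1(E)$ is finite. If $\beta$ is not critical, then for all $n,m\ge2$
\[
\Risk(\beta)\asymp\frac1n+(nm^2)^{-1/(1+\theta)},
\]
and the risk is of order $1/n$ exactly when $m\gtrsim n^{\theta/2}$. If $\beta$ is critical, the lower bound still holds, and the upper bound holds with the second term multiplied by $(\log en)^\nu$. In the three cases of Proposition~\ref{prop:generic}, the rate and the threshold are given by \eqref{eq:generic}.
\end{theorem}

\begin{proof}
A $G$-invariant covariance is $G^0$-invariant, so Corollary~\ref{cor:upper} gives the upper bound. Theorem~\ref{thm:lower} gives the lower bound. The two terms are equal when $m^2=n^\theta$.
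\end{proof}

\begin{theorem}[When symmetry replaces smoothness]\label{thm:dichotomy}
If $G$ is transitive and $\pi_1(E)$ is finite, then
\[
\Risk(0)\lesssim n^{-1}+(nm^2)^{-1/2}.
\]
In every other case, $\inf_{n,m}\Risk(0)>0$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, since $\theta\le1$ and a logarithm can occur only when $\theta<1$. The second is Proposition~\ref{prop:obstruct} with $\beta=0$.
\end{proof}

\begin{corollary}[Universal floor]\label{cor:floor}
For every action and every $\beta\ge0$,
\[
\Risk(\beta)\gtrsim\frac1n+(nm^2)^{-\frac{2\beta+d}{2\beta+d+1}}.
\]
The parametric rate therefore requires $m\gtrsim n^{1/(4\beta+2d)}$. For $\beta>0$, this condition is also sufficient if and only if the action is transitive with $r=1$. For $\beta=0$ one needs, in addition, that $\pi_1(E)$ be finite.
\end{corollary}

\begin{proof}
For a transitive action, $\theta\ge r/(2\beta+d)$ with equality when $r=1$, by Proposition~\ref{prop:generic}. The claims then follow from Theorems~\ref{thm:lower}, \ref{thm:main} and~\ref{thm:dichotomy}. For a non-transitive action, the term in Proposition~\ref{prop:obstruct}(i) exceeds the second term displayed. It forces $m\gtrsim n^{1/(2\beta)}$ when $\beta>0$, and rules out consistency when $\beta=0$.
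\end{proof}

\begin{table}[htbp]
\centering
\caption{The exponent $\theta$, and the threshold without smoothness. ``None'' means that no uniformly consistent estimator exists at $\beta=0$.}
\label{tab}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Manifold & Group & $\theta_\beta$ & $m^*$ at $\beta=0$\\
\midrule
$\Sp^d$, $d\ge2$ & $SO(d+1)$ & $1/(2\beta+d)$ & $n^{1/(2d)}$\\
$r$-planes in $\RR^{r+s}$, $s>r$ & $SO(r+s)$ & $r/(2\beta+rs)$ & $n^{1/(2s)}$\\
$SO(3)$ & two-sided translations & $1/(2\beta+3)$ & $n^{1/6}$\\
$SO(3)$ & left translations & $3/(2\beta+3)$ & $n^{1/2}$\\
$d$-torus & translations & $d/(2\beta+d)$ & none\\
$\Sp^1\times\Sp^2$ & $SO(2)\times SO(3)$ & $\max\bigl\{\frac1{2\beta+1},\frac2{2\beta+3}\bigr\}$ & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The other profiles matter]
The first five rows of Table~\ref{tab} follow from Proposition~\ref{prop:generic} and the bound $\theta\le1$. The fourth shows that the exponent $1/2$ in Theorem~\ref{thm:dichotomy} cannot be improved in general. For $\Sp^1\times\Sp^2$, the algebra $\mathcal O$ is generated by $z$, $\bar z$ and one spherical harmonic, with the single relation $z\bar z=1$. The profiles are $(1,1)$, $(2,1)$ and $(3,2)$. For $\beta<1/2$ the circle factor determines the rate and \eqref{eq:generic} fails. Condition (b) of Proposition~\ref{prop:generic} is sharp in this example.
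\end{remark}

\begin{remark}[Logarithms at critical values do occur]
On $\Sp^2\times\Sp^2$, with the product of the rotation groups, the profiles $(2,1)$ and $(4,2)$ tie at $\beta=0$. Let $\mathcal V$ be the sum of all representations in $\Lambda$ of dimension at most $w$. Then $D\asymp w\log w$ and $Q\asymp w^2\log w$, and \eqref{eq:subspace} gives $\Risk(0)\gtrsim P^{-2/3}(\log P)^{1/3}$.
\end{remark}

\section{Selecting the smoothness from the data}\label{sec:selection}

Let $G$ be transitive, let $n\ge4$, and suppose that only a bound $R_0$ on the variance is known. Fix $L=n^\gamma$ with $\gamma\ge1$. On the first $\lfloor n/2\rfloor$ subjects, compute \eqref{eq:lse} over each of the sets
\[
\mathcal F_{j,l}:=\mathcal B_0^L(R_0)\cap\mathcal B_{j/\log n}^L(l),\qquad0\le j\le\lceil\log n\rceil^2,\quad1\le l\le\lceil\log n\rceil.
\]
Let $\Chat^{\mathrm{ho}}$ be the candidate with the smallest value of the criterion \eqref{eq:lse} on the remaining subjects.

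\begin{theorem}[Adaptation without loss]\label{thm:adapt}
Let $\beta\ge0$, and assume that $2\beta\gamma\ge1$ or that $\pi_1(E)$ is finite. Under Assumption~\ref{ass}, uniformly over $C\in\mathcal C_\beta(R)$ with variance at most $R_0$,
\[
\EE\norm{\Chat^{\mathrm{ho}}-C}^2\lesssim\bar\Delta,
\]
with a constant that may also depend on $R_0$.
\end{theorem}

\begin{proof}
The loss is at most $4R_0^2$, so we may assume that $n$ is large. Take $j=\lfloor\beta\log n\rfloor$ and $l=\lceil c_\beta R\rceil$. Then $\mathcal F_{j,l}$ contains the truncation of $C$ at $L$. It is contained in $\mathcal B_\beta^L(e^\gamma l)$, because $L^{1/\log n}=e^\gamma$. By Theorem~\ref{thm:upper} and \eqref{eq:bias}, the corresponding candidate has risk $O(\bar\Delta)$.

Condition on the first half of the sample. The candidates and their squares span a space of invariant kernels of dimension $O(\log^3n)$. Apply Lemma~\ref{lem:two} to the second half, summing the variance bound over an orthonormal basis of this space. The norms of the functionals $\UU-\EE\UU$ and $\UU_1-\EE\UU_1$ on the space have second moments $O(1/n+\log^3n/P)$, which is $O(\Delta)$ because $\theta>0$. Inequality \eqref{eq:basic}, with $F$ the candidate above, now completes the proof as in Theorem~\ref{thm:upper}.
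\end{proof}

\section{Discussion}\label{sec:discussion}

For covariance estimation, the value of a symmetry is not determined by the dimension of the orbit space. All spheres have a one-dimensional space of distances, and no two have the same exponent. What matters is how large the irreducible representations are compared with their multiplicities. These conclusions concern integrated error, which controls eigenvalues and, given a spectral gap, principal subspaces. Nothing is claimed about pointwise error near the diagonal, and the constants depend on the manifold.

Three questions remain. The first is the exact power of the logarithm at critical values of $\beta$. The second is whether the maximum defining $\theta$ is always attained by the pair $(d,r)$ of a homogeneous quotient of $E$, as it is in Table~\ref{tab}. This would make the exponent purely geometric. The third is the exact rate for non-transitive actions, where Lemma~\ref{lem:two} fails and pairs that share an observation contribute a term of their own.

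\appendix
\section{Proof of three structural properties}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Let $U_1,\dots,U_s$ be an orthonormal basis of the Lie algebra of $G$. The operators $D_{l,\lambda}:=-\mathrm i\,d\rho_\lambda(U_l)$ are Hermitian, and $\sum_lD_{l,\lambda}^2=\kappa_\lambda^2I$. In particular $\norm{D_{l,\lambda}}_\op\le\kappa_\lambda$. Extend each $A_\lambda$ by zero to $V_\lambda$, so that
\[
F(xo,yo)=\sum_\lambda\tr\bigl(A_\lambda\,\rho_\lambda(y^{-1}x)\bigr).
\]
The H\"older norms of $F$ and of this lift to $G\times G$ are equivalent. For $\beta=0$, parts (i) and (ii) follow from $\sum\tr A_\lambda=F(o,o)=\norm F_\infty$.

(i) Let $\beta>0$ and $F\in\mathcal C_\beta(R)$. Since $A_\lambda\succeq0$, the spectral theorem gives a finite positive measure $\nu_l$ on $\RR$ such that
\[
F(\exp(uU_l)o,o)=\sum_\lambda\tr\bigl(A_\lambda e^{\mathrm iuD_{l,\lambda}}\bigr)=\int e^{\mathrm iu\omega}\,d\nu_l(\omega).
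\]
This function of $u$ has $C^\beta$ norm $O(R)$. Taking its central difference at zero, of an even order $2j>\beta$, gives
\[
\int\bigl(2\sin(u\omega/2)\bigr)^{2j}\,d\nu_l(\omega)\lesssim Ru^\beta.
\]
Averaging over $0\le u\le1/K$ yields $\nu_l\{|\omega|\ge K\}\lesssim RK^{-\beta}$.

Let $\Pi_{l,\lambda}$ be the spectral projection of $D_{l,\lambda}$ onto $\{|\omega|\ge\kappa_\lambda/\sqrt{2s}\}$. Then
\[
D_{l,\lambda}^2\preceq\kappa_\lambda^2\Pi_{l,\lambda}+\kappa_\lambda^2I/(2s).
\]
Summing over $l$ gives $\sum_l\Pi_{l,\lambda}\succeq I/2$ when $\kappa_\lambda>0$. For $K\ge2$ it follows that
\[
\sum_{\ell_\lambda\ge K}\tr A_\lambda\le2\sum_l\nu_l\bigl\{|\omega|\ge K/(2\sqrt{2s})\bigr\}\lesssim RK^{-\beta}.
\]
For $1\le K<2$, use $\sum\tr A_\lambda\le R$.

(ii) A derivative of order $j$ of the lift, along invariant vector fields of unit length, is bounded by $\sum_\lambda\kappa_\lambda^j\tr A_\lambda\le K^jF(o,o)$. Interpolate between consecutive integers.

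(iii) Write $F=\sum F_\lambda$ as in \eqref{eq:expansion}. Each product $F_\lambda F_{\lambda'}$ is invariant and positive semi-definite, with diagonal $\tr A_\lambda\tr A_{\lambda'}$. It involves only the constituents of $V_\lambda\otimes V_{\lambda'}$. For a unit vector $v$ in a constituent of highest weight $\lambda''$, the triangle inequality gives
\[
\kappa_{\lambda''}=\Bigl(\sum_l\bigl|(D_{l,\lambda}\otimes I+I\otimes D_{l,\lambda'})v\bigr|^2\Bigr)^{1/2}\le\kappa_\lambda+\kappa_{\lambda'}.
\]
So $F^2$ has band limit $2L$, and the product contributes to frequencies at least $K$ only if $\max(\ell_\lambda,\ell_{\lambda'})\ge K/2$. The sum in \eqref{eq:tail} for $F^2$ is therefore at most $2R\cdot R(K/2)^{-\beta}$.
\end{proof}

\end{document}
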